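\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\bf Rotated Quantile Residuals for Regression Models with Discrete Outcomes: An Exact Null Pattern without Loss of Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residuals for discrete outcomes currently force a choice. Randomized quantile residuals are independent and uniform under the model, but their plots depend on a random seed and standard checks based on them lose power. Nonrandomized residuals avoid this noise, but their distribution depends on the covariates. We show that the choice is unnecessary for count data, and we find its exact cost for binary and ordinal data. The proposed residuals are obtained by moving the randomized ones along an explicit volume-preserving flow. Under a given model, they are exactly independent and uniform (or normal) for every sample size and design. Their trends reproduce the score statistics over a chosen space of regressors, which we show is possible if and only if the largest leverage tends to zero. With estimated parameters and local misspecification, they are equivalent in total variation to a continuous sample, in which an omitted covariate is a location shift and overdispersion is a change of scale, with no loss of Fisher information. For count data under a given model, the seed asymptotically disappears from QQ plots and residual versus predictor plots. For an outcome with $m$ categories, any residuals that have the continuous null pattern and localize misspecification must devote a fraction at least $1/m$ of the variance of their plots to noise. Our construction attains this bound.
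\end{abstract}

\section{Introduction}

Claim counts, disease stages and binary endpoints are commonly analyzed with parametric regression models, and residual plots are the usual way to check them. The normal linear model sets the standard for such plots. Let $Y_i$ be the outcome, $\mathbf X_i$ the covariates and $R_i$ the residual of the $i$th observation, expressed on the uniform scale. For continuous outcomes, the generalized errors of Cox and Snell (1968) satisfy
\begin{equation}\label{eq:null}
R_1,\ldots,R_n\mid \mathbf X_1,\ldots,\mathbf X_n\ \overset{\text{i.i.d.}}{\sim}\ \mathrm{Uniform}(0,1)
\end{equation}
under the true model, so one reference pattern serves for every plot. The plots contain no artificial noise. In the normal model they are also easy to read: a wrong mean shifts the residuals, a wrong variance rescales them, and the corresponding tests are efficient.

For discrete outcomes these properties appear to conflict. Randomized quantile residuals (Dunn and Smyth, 1996) achieve \eqref{eq:null} by simulation, as do the related surrogate residuals (Liu and Zhang, 2018). The same data then give different plots for different seeds. Averaging over the seed produces a function for each observation (Czado et al., 2009; Kheifets and Velasco, 2017; Liu et al., 2025). This improves power, but the null distribution becomes model dependent, and the associated tests are calibrated by the bootstrap (Kheifets and Velasco, 2017; Yang et al., 2026). Other nonrandomized tools were given by Li and Shepherd (2012) and Yang (2021).

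The double probability integral transform (DPIT) residuals of Yang (2024) are our starting point. They show that a continuous covariate can replace the simulation as far as the marginal distribution is concerned. They remain dependent on the covariates, however, and Yang (2024) reports that their residual versus predictor plots are uninformative. This leaves open whether \eqref{eq:null} is compatible with the absence of noise and with plots that respond to misspecification as in the normal model.

In this paper, we answer this question. Section \ref{sec:method} constructs residuals that satisfy \eqref{eq:null} exactly and reproduce the score statistics of the discrete model, with a nonasymptotic error bound (Theorem \ref{thm:finite}). The leverage condition under which the error vanishes is necessary for any residuals (Theorem \ref{thm:lev}). After parameter estimation, and under local misspecification, the residual vector is close in total variation to a continuous sample. For counts, its plots are free of the randomization noise (Theorem \ref{thm:large}). Section \ref{sec:ordinal} shows that finitely many categories are a real obstruction and computes the smallest possible amount of noise (Theorem \ref{thm:noise}).

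The closest earlier idea is that of Khmaladze (2013, 2016), who applies unitary operators to empirical processes to make them asymptotically distribution free. His transformation acts on the process and does not return residuals. We realize such rotations by moving the observations themselves, in a way that preserves \eqref{eq:null} exactly. The polynomial components that we rotate are those of smooth tests (Neyman, 1937; Rayner and Best, 1989). Skew-symmetric drifts are a familiar way of preserving a distribution (Hwang et al., 1993). Gaussian approximation of regression experiments, which does not require an exact null pattern, was developed by Grama and Nussbaum (1998).

Examples are given in Section \ref{sec:examples}, and Section \ref{sec:conc} concludes. Assumptions and proofs are in the appendices.

\section{Rotated Quantile Residuals}\label{sec:method}

The outcome takes the values $0,\ldots,m-1$, each with positive probability, where $2\le m\le\infty$. Count data correspond to $m=\infty$. Until Section \ref{sec:large}, we condition on the covariates and regard the model as given, as in external validation. Under the model, the $Y_i$ are independent with distribution functions $F_i$.

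\subsection{Randomized Quantile Residuals}\label{sec:rqr}

With independent uniform variables $V_i$, the randomized quantile residuals are
\[
U_i=F_i(Y_i-1)+V_i\{F_i(Y_i)-F_i(Y_i-1)\}.
\]
They satisfy \eqref{eq:null}, and $Y_i=F_i^{-1}(U_i)$ almost surely, where $F_i^{-1}$ is the quantile function.

To see their cost, let $Y$ be binary with success probability $p$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Any standard normal variable $Z$ satisfies $|\E(ZY)|\le\varphi\{\Phi^{-1}(p)\}$, since the extreme case makes $Y$ the indicator of a tail of $Z$. Its squared correlation with the Pearson residual is therefore at most
\begin{equation}\label{eq:rho}
\varphi\{\Phi^{-1}(p)\}^2/\{p(1-p)\},
\end{equation}
and $\Phi^{-1}(U)$ attains this value. When $p$ is constant and residuals are computed one observation at a time, \eqref{eq:rho} bounds the Pitman efficiency of a trend in the residual plot relative to the score test. To do better, the residuals must interact.

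\subsection{Proposed Residuals}

Fix an integer $1\le k<m$. Let $\bm\chi_i=(\chi_{i1},\ldots,\chi_{ik})^\top$ contain the orthonormal polynomials of $F_i$ of degrees $1,\ldots,k$, with positive leading coefficients. Then $\chi_{i1}(Y_i)$ is the Pearson residual, and $\chi_{i2}(Y_i)$ measures dispersion. Put $\bm\phi_i=\bm\chi_i\circ F_i^{-1}$.

We wish to transfer these components to targets $\bm\gamma=(\gamma_1,\ldots,\gamma_k)^\top$, which are orthonormal functions on $(0,1)$ with mean zero. The \emph{Hermite targets} are
\[
\gamma_j(u)=\mathrm{He}_j\{\Phi^{-1}(u)\}/\sqrt{j!},
\]
so that $\gamma_1=z$ and $\gamma_2=(z^2-1)/\sqrt2$ on the normal scale. The \emph{Legendre targets} are $\gamma_j=L_j$, where $L_j$ is the orthonormal polynomial of degree $j$ on $(0,1)$.

Next, choose a nonzero subspace $\mathcal V\subset\mathbb R^n$ of trends to be examined, such as a spline basis in current and candidate predictors. Let $H$ be its hat matrix and $h=\max_iH_{ii}$ its largest leverage.

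Write $\bar f(u)=\int_0^uf$. For $\mathbb R^k$-valued polynomials $\mathbf f_i,\mathbf g_i$ with mean zero, consider the differential equation
\begin{equation}\label{eq:flow}
\frac{du_i}{dt}=\sum_{j\ne i}H_{ij}\left\{\bar{\mathbf f}_i(u_i)^\top\mathbf g_j(u_j)-\bar{\mathbf g}_i(u_i)^\top\mathbf f_j(u_j)\right\},\qquad i=1,\ldots,n.
\end{equation}
Because the $i$th observation is left out of its own sum, this vector field has divergence zero. When the entries of $(\mathbf f_i,\mathbf g_i)$ are orthonormal, the flow approximately rotates weighted sums of the $\mathbf f_i(u_i)$ into weighted sums of the $\mathbf g_i(u_i)$. The residuals are computed as follows.
\begin{enumerate}
\item Put $N=\lceil h^{-1/2}\rceil$. Truncate the Legendre expansions of $\bm\phi_i$ and $\bm\gamma$ after degree $N$, and multiply each by the inverse square root of its Gram matrix. Call the results $\tilde{\bm\phi}_i$ and $\tilde{\bm\gamma}$. If a Gram matrix is singular, stop and set $\mathbf R=\mathbf U$.
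\item By Gram--Schmidt, choose a vector $\mathbf e_i$ of $k$ orthonormal polynomials in the span of $L_1,\ldots,L_{3k}$ that are orthogonal to all entries of $\tilde{\bm\phi}_i$ and $\tilde{\bm\gamma}$.
\item Start at $\mathbf U=(U_1,\ldots,U_n)$. Run \eqref{eq:flow} for time $\pi/2$ with $(\mathbf f_i,\mathbf g_i)=(\tilde{\bm\phi}_i,\mathbf e_i)$, and then for time $\pi/2$ with $(\mathbf f_i,\mathbf g_i)=(\mathbf e_i,\tilde{\bm\gamma})$.
\end{enumerate}
We call the end point $\mathbf R=\Psi(\mathbf U)$ the \emph{rotated quantile residuals}. On the normal scale they are $Z_i=\Phi^{-1}(R_i)$.

\subsection{Finite Sample Properties}

Let $B\ge k$ be a number such that
\begin{equation}\label{eq:B}
\Big|\int_0^1\bm\phi_iL_l\Big|\le B/l,\qquad \Big|\int_0^1\bm\gamma L_l\Big|\le B/l\qquad\text{for all } i\text{ and } l\ge1,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Under Assumption \ref{as:tail}, which covers the usual models with bounded covariates, one can take $B=B_k$ independent of $n$ and the design (Lemma \ref{lem:poly}).

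\begin{theorem}\label{thm:finite}
For every $n$, every design and every $\mathcal V$, the following hold.
\begin{enumerate}
\item[(a)] Under the model, $R_1,\ldots,R_n$ satisfy \eqref{eq:null} exactly.
\item[(b)] The outcomes are a function of the residuals and covariates. For any true distribution $Q$ of the outcomes, the total variation and Kullback--Leibler divergences of the law of $\mathbf R$ from \eqref{eq:null} equal those of $Q$ from the model.
\item[(c)] Under the model, $\E(R_i-U_i)^2\le\pi^2H_{ii}/6$.
\item[(d)] Let $\mathbf a_1,\ldots,\mathbf a_n\in\mathbb R^k$ satisfy $(a_{1j},\ldots,a_{nj})\in\mathcal V$ for each $j$. Under the model,
\[
\E\Big[\sum_{i=1}^n\mathbf a_i^\top\{\bm\gamma(R_i)-\bm\chi_i(Y_i)\}\Big]^2\le CB^2\sqrt h\,\sum_{i=1}^n|\mathbf a_i|^2,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

By (c), each residual stays close to the probability interval of its own outcome. These small movements nevertheless change the trends substantially. With Hermite targets, (d) says that $\sum a_iZ_i$ is nearly the Pearson statistic $\sum a_i\chi_{i1}(Y_i)$ for every $a\in\mathcal V$, so the loss \eqref{eq:rho} disappears. No smoothness in the covariates is needed, and the dimension of $\mathcal V$ enters only through $h$. With balanced leverages, any dimension $o(n)$ is allowed. This range cannot be enlarged.

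\begin{theorem}\label{thm:lev}
Under Assumption \ref{as:tail}, consider any sequence of designs and subspaces $\mathcal V$. There exist residuals $Z_1,\ldots,Z_n$, possibly randomized, that are i.i.d.\ standard normal under the model and satisfy
\[
\sup_{a\in\mathcal V,\,|a|=1}\E\Big[\sum_{i=1}^na_i\{Z_i-\chi_{i1}(Y_i)\}\Big]^2\to0
\]
if and only if $h\to0$.
\end{theorem}

\subsection{Large Sample Properties}\label{sec:large}

Now let $(\mathbf X_i,Y_i)$ be i.i.d., with covariate law $P_X$ on a Euclidean space. The model has parameter $\bm\beta\in\mathbb R^d$. At $\bm\beta_0$ its score is $\dot\ell$, its information matrix is $I$, and the law of the sample is $P_n$. We write $\chi_j(y|\mathbf x,\bm\beta)$ for its orthonormal polynomials.

Let $\mathcal H$ be the Hilbert space of square integrable functions $s(\mathbf x,y)$ with $\E(s|\mathbf X)=0$ under $\bm\beta_0$. Let $\mathcal G$ be the space of $g\in L^2(P_X\otimes du)$ with $\int_0^1g(\mathbf x,u)\,du=0$. The fluctuations of the data and of the residual plots are described by
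\[
W_n(s)=\frac1{\sqrt n}\sum_{i=1}^ns(\mathbf X_i,Y_i),\qquad S_n(g)=\frac1{\sqrt n}\sum_{i=1}^ng(\mathbf X_i,R_i).
\]
Polynomials are complete for distributions with exponential tails. Hence
\[
\mathcal T:\ \sum_{1\le j<m}a_j(\mathbf x)\chi_j(y|\mathbf x,\bm\beta_0)\ \longmapsto\ \sum_{1\le j<m}a_j(\mathbf x)\gamma_j(u)
\]
is an isometry from $\mathcal H$ into $\mathcal G$. It is onto exactly when $m=\infty$.

A \emph{local alternative with score} $s\in\mathcal H$ is a sequence $Q_n\ll P_n$ with the same covariate law such that, under $P_n$,
\[
\log(dQ_n/dP_n)=W_n(s)-\|s\|^2/2+o_P(1).
\]
Any path that is differentiable in quadratic mean, taken at distance $n^{-1/2}$, is of this form, and every $s\in\mathcal H$ occurs (van der Vaart, 1998, Section 25.3). Let $\nu_n$ be the law of $(\mathbf X_i,R_i)_{i\le n}$ under \eqref{eq:null}. A \emph{continuous sample with score} $g\in\mathcal G$ is defined in the same way, with $(\nu_n,S_n,g)$ in place of $(P_n,W_n,s)$.

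Let $\hat{\bm\beta}$ be an efficient estimator and $\hat I$ an estimator of $I$. In the spirit of the random substitution of Durbin (1961), we compute the residuals at
\[
\tilde{\bm\beta}=\hat{\bm\beta}+\tau\bm\xi/\sqrt n,\qquad \bm\xi\mid\text{data}\sim N(0,\hat I^{-1}),
\]
where $\tau\in(0,1]$ is fixed. Write $s^\perp=s-\langle\dot\ell,s\rangle^\top I^{-1}\dot\ell$ for the part of $s$ that refitting cannot absorb.

\begin{theorem}\label{thm:large}
Suppose Assumptions \ref{as:tail}--\ref{as:tune} hold and the data follow a local alternative with score $s_0$. The correct model is the case $s_0=0$.
\begin{enumerate}
\item[(a)] If $\tau=1$, the total variation distance between the law of $(\mathbf X_i,R_i)_{i\le n}$ and that of a continuous sample with score $\mathcal Ts_0^\perp$ tends to zero.
\item[(b)] For every $s\in\mathcal H$,
\[
S_n(\mathcal Ts)=W_n(s^\perp)-\tau\bm\xi^\top\langle\dot\ell,s\rangle+o_P(1).
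\]
\item[(c)] Let $m=\infty$, and let $\mathcal C\subset\mathcal G$ be a Donsker class for $P_X\otimes du$. If $(S_n,\bm\xi)$ and $(S_n^*,\bm\xi^*)$ come from two independent seeds applied to the same data, then
\[
\sup_{g\in\mathcal C}|S_n(g)-S_n^*(g)|\le\tau\,\|(\bm\xi-\bm\xi^*)^\top\dot\ell\|\,\sup_{g\in\mathcal C}\|g\|+o_P(1).
\]
\end{enumerate}
If $\bm\beta_0$ is given and used in place of $\tilde{\bm\beta}$, the same statements hold with $s^\perp=s$ and $\bm\xi=0$, and Assumption \ref{as:smooth} is not needed.
\end{theorem}

By (a), every test, simulation envelope or visual comparison designed for i.i.d.\ continuous residuals is asymptotically valid. Its power is the power that it has for a continuous sample with the full efficient information $\|s_0^\perp\|^2$.

Part (c) applies to the functions $1(\mathbf b^\top\mathbf x\le t)\{1(u\le v)-v\}$, indexed by $(\mathbf b,t,v)$. They describe the QQ plot and the cumulated residual plots against all linear predictors. For counts under a given model, these plots are therefore asymptotically determined by the data, although their null distribution is exactly that of a continuous sample. After fitting, only the $d$-dimensional term $\tau\bm\xi$ remains of the seed. The choice $\tau=1$ restores the i.i.d.\ reference. A small $\tau$ makes this term as small as desired and leaves the usual effect of estimation.

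The flow can be switched off under gross misspecification. Let $E\subset[0,1]^n$ be the set of residual vectors that pass some chosen checks, with null probability tending to one. Leave $\mathbf U$ unchanged if $\mathbf U\notin E$, and otherwise apply $\Psi$ repeatedly until the result returns to $E$. This map is invertible and measure preserving (Kakutani, 1943), and it differs from $\Psi$ with null probability at most $2\Pr(\mathbf U\notin E)$. It therefore retains Theorem \ref{thm:finite}(a,b) and Theorem \ref{thm:large}.

\section{The Limit for Ordinal and Binary Outcomes}\label{sec:ordinal}

When $m<\infty$, Theorem \ref{thm:large}(a,b) still holds, but $\mathcal T$ is not onto and some noise remains. We now show that this is unavoidable. In this section the model is given and $P_X$ has no atoms, as is the case when one covariate is continuous.

Consider arbitrary residuals in $[0,1]$, computed from the whole sample and possibly a seed. Their QQ plot within a covariate region $A$ is described by
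\[
S_n(g_{A,v}),\qquad g_{A,v}(\mathbf x,u)=1_A(\mathbf x)\{1(u\le v)-v\}.
\]
We call the residuals \emph{calibrated} if, under the model, these variables have the same finite-dimensional limits as under \eqref{eq:null}. We call them \emph{local} if misspecification outside $A$ does not affect the plot in $A$. Precisely, for every $A$, $v$ and $s$, the expectations of each bounded continuous function of $S_n(g_{A,v})$ under the local alternatives with scores $s$ and $1_As$ differ by $o(1)$. Locality is what allows a plot to show where a model fails.

For calibrated residuals, tightness and separability give joint subsequential limits $(\mathbb S,\mathbb W)$ of $(S_n,W_n)$ under the model. All limiting likelihood ratios are functions of $\mathbb W$, so variation in $\mathbb S$ given $\mathbb W$ carries no information about local misspecification. With the weight of Anderson and Darling (1952), the total variance of the plot is $\int_0^1\mathrm{Var}\{\mathbb S(g_{A,v})\}\,dv/\{v(1-v)\}=P_X(A)$. We define its noise as
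\[
\mathrm{noise}(A)=\int_0^1\E\,\mathrm{Var}\{\mathbb S(g_{A,v})\mid\mathbb W\}\,\frac{dv}{v(1-v)}.
\]
This definition also counts noise that is generated deterministically, for example from the digits of a covariate.

\begin{theorem}\label{thm:noise}
Let $m<\infty$. For any calibrated and local residuals, in every subsequential limit and for every region $A$,
\[
\mathrm{noise}(A)\ge P_X(A)/m.
\]
Under Assumptions \ref{as:tail} and \ref{as:tune}, the rotated quantile residuals with Legendre targets are calibrated and local, and they attain equality for every $A$.
\end{theorem}

The minimum does not depend on the category probabilities. For count data it is zero, by Theorem \ref{thm:large}(b). The next result shows that the noise can also be removed when $m<\infty$, at the price of locality.

\begin{theorem}\label{thm:any}
For every linear isometry $\mathcal U:\mathcal H\to\mathcal G$, there are residuals, whose construction may depend on $P_X$, that satisfy Theorem \ref{thm:finite}(a,b) and
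\[
\E\{S_n(\mathcal Us)-W_n(s)\}^2\to0\qquad\text{for all }s\in\mathcal H.
\]
\end{theorem}

A continuous covariate makes $\mathcal H$ infinite dimensional. We may then take $\mathcal U$ onto $\mathcal G$, which removes the noise from all plots. We may instead take $\mathcal U$ onto the functions of $u$ alone. The overall QQ plot is then free of noise and determines every local log-likelihood ratio up to $o_P(1)$. Thus the condition under which the DPIT is marginally uniform also permits a noise-free QQ plot with the exact i.i.d.\ null distribution.

\section{Examples}\label{sec:examples}

We use Hermite targets and $\tau=1$ unless stated otherwise.

\subsection{Count Data}

Suppose a Poisson regression with mean $\lambda(\mathbf x)=\exp(\mathbf x^\top\bm\beta_0)$ is fitted. The data are negative binomial, with mean $\mu_n=\lambda e^{a/\sqrt n}$ and variance $\mu_n(1+b/\sqrt n)$, for bounded functions $a(\mathbf x)$ and $b(\mathbf x)\ge0$. Here $\chi_1=(y-\lambda)/\sqrt\lambda$ and $\chi_2=\{(y-\lambda)^2-y\}/(\sqrt2\lambda)$, and the score of the alternative is $s_0=a\sqrt\lambda\,\chi_1+b\chi_2/\sqrt2$.

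Let $a^\perp$ be the residual from the $\lambda$-weighted population regression of $a$ on $\mathbf x$. By Theorem \ref{thm:large}(a), the fitted residuals are equivalent in total variation to independent variables
\[
Z_i\mid\mathbf X_i\sim N\left(\frac{\sqrt{\lambda(\mathbf X_i)}\,a^\perp(\mathbf X_i)}{\sqrt n},\ 1+\frac{b(\mathbf X_i)}{\sqrt n}\right).
\]
The omitted term is the trend of the residual plot, and the dispersion index is its variance. The two defects are separated even when they occur together and the counts are small.

\subsection{Binary Outcomes}

In a logistic regression with probability $p(\mathbf x)$, an omitted term $a/\sqrt n$ likewise gives residuals with unit variance and mean $\{p(1-p)/n\}^{1/2}a^\perp$, where the weight is now $p(1-p)$. The trend test for this term has the same limiting power as the score test. For randomized quantile residuals and constant $p$, its efficiency \eqref{eq:rho} is $2/\pi$ at $p=1/2$. It is $0.30$ at $p=0.08$, roughly the event rate in the heart disease data of Yang (2024).

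For those residuals and a given model, $\mathrm{Var}\,\Pr(U\le v|Y)=\{\min(v,1-p)-v(1-p)\}^2/\{p(1-p)\}$. Integration gives the noise fraction
\[
2+\frac{p}{1-p}\log p+\frac{1-p}{p}\log(1-p).
\]
This is $0.61$ at $p=1/2$ and $0.82$ at $p=0.08$, and it tends to one for rare events. With Legendre targets, the proposed residuals attain the minimum $1/2$ for every $p$.

\section{Conclusion}\label{sec:conc}

An exact null pattern need not cost power for discrete outcomes. For counts it need not introduce noise into the plots either, and for $m$ categories the unavoidable fraction of noise in local plots is $1/m$. The proposed residuals can be examined as in a normal linear model, through trends for the mean and through spread for the dispersion.

The results have limits. Individual residuals are still randomized, as \eqref{eq:null} requires. Finite sample exactness concerns a given model and the exact flow, and the results after fitting are asymptotic with $d$ fixed. The description of the shape of the plots is proved only for local misspecification. We do not claim that the rate $\sqrt h$ is optimal, and we have not studied the choice of $k$ and $\mathcal V$ numerically.

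\appendix

\section{Assumptions and Additional Derivations}

Let $\mathcal B$ be an open ball centered at $\bm\beta_0$, and let $p(y|\mathbf x,\bm\beta)$ be the probability mass function. Residuals may be defined arbitrarily when $\tilde{\bm\beta}\notin\mathcal B$.

\begin{assumption}\label{as:tail}
There are positive constants $c$ and $c_y$ such that $c_y\le p(y|\mathbf x,\bm\beta)\le c^{-1}e^{-cy}$ for all $y<m$, all $\mathbf x$ and all $\bm\beta\in\mathcal B$.
\end{assumption}

\begin{assumption}\label{as:smooth}
On $\mathcal B$, $\log p(y|\mathbf x,\bm\beta)$ is twice continuously differentiable in $\bm\beta$, and its first two derivatives are bounded by a fixed polynomial in $y$. The matrix $I$ is nonsingular and $\hat I$ is positive definite. Under $P_n$, $\hat I=I+o_P(1)$ and $\sqrt n(\hat{\bm\beta}-\bm\beta_0)=I^{-1}W_n(\dot\ell)+o_P(1)$.
\end{assumption}

The conditions on $p(y|\mathbf x,\bm\beta)$ hold for logistic, proportional odds, Poisson, negative binomial and zero-inflated Poisson regression with bounded covariates, near an interior parameter value.

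\begin{assumption}\label{as:tune}
The space $\mathcal V$ is spanned by $(\psi_r(\mathbf X_i))_{i\le n}$, $r\le q_n$, where $\psi_1,\psi_2,\ldots$ are bounded functions with dense span in $L^2(P_X)$. The tuning constants satisfy $q_n\to\infty$, $k=k_n\to m-1$ and $B_{k_n}^2\sqrt h\to0$ in probability.
\end{assumption}

For fixed $q_n$ we have $h=O_P(1/n)$, so sufficiently slowly growing $q_n$ and $k_n$ always qualify.

Legendre's equation $-\{u(1-u)L_l'\}'=l(l+1)L_l$ gives $\bar L_l=-u(1-u)L_l'/\{l(l+1)\}$ and
\begin{equation}\label{eq:leg}
\int_0^1u(1-u)L_j'L_l'\,du=l(l+1)\delta_{jl},\qquad \int_0^1\frac{\bar L_j\bar L_l}{u(1-u)}\,du=\frac{\delta_{jl}}{l(l+1)}.
\end{equation}

\begin{lemma}\label{lem:poly}
Under Assumption \ref{as:tail}, the coefficients of each $\chi_j(\cdot|\mathbf x,\bm\beta)$ are bounded uniformly in $(\mathbf x,\bm\beta)$, and \eqref{eq:B} holds for both kinds of targets with a constant $B_k$ not depending on $(\mathbf x,\bm\beta)$. Under Assumption \ref{as:smooth}, the coefficients also have bounded first and second derivatives in $\bm\beta$.
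\end{lemma}

\begin{proof}
The moment matrix of $(1,Y,\ldots,Y^k)$ is bounded. It dominates $\sum_{y\le k}c_yv_yv_y^\top$, where $v_y=(1,y,\ldots,y^k)^\top$, and this matrix is positive definite. The coefficients are entries of the inverse Cholesky factor, so they are smooth functions of moments that range over a compact set. Under Assumption \ref{as:smooth}, the moments have two bounded derivatives by dominated convergence.

The Jacobi polynomials satisfy $|P^{(1,1)}_{l-1}(x)|\le Cl^{-1/2}(1-x^2)^{-3/4}$ on $(-1,1)$ (Szeg\H{o}, 1975, Theorem 7.32.2). Since $L_l'(u)=\sqrt{2l+1}\,(l+1)P^{(1,1)}_{l-1}(2u-1)$, we get $|\bar L_l(u)|\le C\{u(1-u)\}^{1/4}/l$. Integration by parts yields
\[
\Big|\int_0^1fL_l\Big|\le\frac Cl\int_0^1\{u(1-u)\}^{1/4}\,|df(u)|.
\]
For $f=\chi_j\circ F^{-1}$, the last integral is at most $\sum_y\{1-F(y)\}^{1/4}|\chi_j(y+1)-\chi_j(y)|$, which is uniformly bounded. It is finite for Hermite targets because normal tails dominate polynomials, and it is clearly finite for Legendre targets.
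\end{proof}

\section{Proofs}

\subsection{Rotating a Sample}

The next lemma is the main tool. Since the flow preserves the uniform law, its error is controlled by a single variance calculation.

\begin{lemma}\label{lem:rot}
Let $w_1,\ldots,w_n:[0,1]\to\mathbb R^D$ be polynomials with mean zero, and put $\Sigma_i=\int_0^1w_iw_i^\top$. Suppose that, for some $h\le1\le\Lambda$,
\[
\sum_i\Sigma_i=I_D,\qquad \Sigma_i\preceq hI_D,\qquad \sum_i\int_0^1u(1-u)w_i'w_i'^\top du\preceq\Lambda I_D.
\]
Let $J$ be skew-symmetric with operator norm $\|J\|\le1$. Then
\begin{equation}\label{eq:general}
\frac{du_i}{dt}=-\bar w_i(u_i)^\top J\sum_{j\ne i}w_j(u_j)
\end{equation}
generates volume-preserving bijections of $[0,1]^n$. Put $M(t)=\sum_iw_i\{u_i(t)\}$. If $\mathbf u(0)$ is uniform, then for every $v\in\mathbb R^D$ and $t\ge0$,
\[
\big\|v^\top\{M(t)-e^{tJ}M(0)\}\big\|_{L^2}\le3t\sqrt{h\Lambda}\,|v|,\qquad \|u_i(t)-u_i(0)\|_{L^2}\le t\sqrt{\|\Sigma_i\|/6}.
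\]
\end{lemma}

\begin{proof}
The field is polynomial, and it is tangent to each face of the cube because $\bar w_i(0)=\bar w_i(1)=0$. The flow thus exists for all positive and negative times. Its divergence is $-\sum_{i\ne j}w_i^\top Jw_j=0$. By Liouville's theorem, $\mathbf u(t)$ is uniform for every $t$.

For a uniform variable $U$, $b^\top\bar w_i(u)$ is the covariance of $b^\top w_i(U)$ and $1(U\le u)$. Hence
\begin{equation}\label{eq:wbar}
|\bar w_i(u)|^2\le\|\Sigma_i\|\,u(1-u).
\end{equation}
By independence, $\E(du_i/dt)^2\le\E|\bar w_i(u_i)|^2\le\|\Sigma_i\|/6$. Minkowski's inequality gives the second bound.

Put $K_i=-w_i'(u_i)\bar w_i(u_i)^\top$. Integration by parts gives $\E K_i=\Sigma_i$. Therefore
\[
\frac{dM}{dt}=\sum_{i\ne j}K_iJw_j=JM-\sum_i\Sigma_iJw_i+\sum_{i\ne j}(K_i-\Sigma_i)Jw_j.
\]
Fix $t$ and a unit vector $v$. The first sum on the right satisfies
\[
\E\Big(\sum_iv^\top\Sigma_iJw_i\Big)^2\le h\sum_i|\Sigma_iv|^2\le h^2.
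\]
In the second sum, $\zeta_{ij}=v^\top(K_i-\Sigma_i)Jw_j$ has mean zero in each of $u_i$ and $u_j$. Terms with different unordered pairs $\{i,j\}$ are thus uncorrelated. Using $\sum_j\Sigma_j=I_D$ and \eqref{eq:wbar},
\begin{align*}
\E\Big(\sum_{i\ne j}\zeta_{ij}\Big)^2&\le2\sum_{i\ne j}\E\zeta_{ij}^2\le2\sum_i\E|(K_i-\Sigma_i)^\top v|^2\\
&\le2\sum_i\E\{(v^\top w_i')^2|\bar w_i|^2\}\le2h\Lambda.
\end{align*}
So $\|v^\top(dM/dt-JM)\|_{L^2}\le h+\sqrt{2h\Lambda}\le3\sqrt{h\Lambda}$ at every time and for every unit vector. Finally,
\[
M(t)-e^{tJ}M(0)=\int_0^te^{(t-r)J}\{M'(r)-JM(r)\}\,dr,
\]
and $e^{(t-r)J}$ is orthogonal. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

If the construction stops at Step 1, then $\Psi$ is the identity. Otherwise, write $H_{ij}=\mathbf b_i^\top\mathbf b_j$ with $\sum_i\mathbf b_i\mathbf b_i^\top$ the identity. Equation \eqref{eq:flow} is \eqref{eq:general} with
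\[
w_i=(\mathbf b_i\otimes\mathbf f_i,\ \mathbf b_i\otimes\mathbf g_i),\qquad J(x,y)=(-y,x).
\]
In both stages the $2k$ entries of $(\mathbf f_i,\mathbf g_i)$ are orthonormal, so $\sum_i\Sigma_i$ is the identity and $\|\Sigma_i\|=H_{ii}$. Lemma \ref{lem:rot} gives (a). It also gives (c), since the total time is $\pi$.

The outcomes are $Y_i=F_i^{-1}[\{\Psi^{-1}(\mathbf R)\}_i]$. Under $Q$, the density of $\mathbf U$ is the likelihood ratio of $Q$ to the model, evaluated at $(F_i^{-1}(U_i))_{i\le n}$. As $\Psi$ preserves volume, the density of $\mathbf R$ is the same ratio evaluated at the recovered outcomes. This proves (b).

For (d), assume $\sum|\mathbf a_i|^2=1$. By (a), the left side is at most $4$, so we may suppose $B^2\sqrt h\le1/2$. Let $G_i$ be the Gram matrix of the truncation of $\bm\phi_i$. By \eqref{eq:B},
\[
0\preceq I_k-G_i\preceq(B^2/N)I_k\preceq B^2\sqrt h\,I_k.
\]
In particular $G_i\succeq I_k/2$. Since $\int\tilde{\bm\phi}_i\bm\phi_i^\top=G_i^{1/2}\succeq G_i$, every $\mathbf a\in\mathbb R^k$ satisfies
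\begin{equation}\label{eq:trunc}
\int_0^1\{\mathbf a^\top(\tilde{\bm\phi}_i-\bm\phi_i)\}^2=2\mathbf a^\top(I_k-G_i^{1/2})\mathbf a\le2B^2\sqrt h\,|\mathbf a|^2.
\end{equation}
By \eqref{eq:leg} and $N\le2h^{-1/2}$,
\[
\int_0^1u(1-u)(\mathbf a^\top\tilde{\bm\phi}_i')^2\,du\le2|\mathbf a|^2\sum_{l\le N}l(l+1)\frac{B^2}{l^2}\le8B^2h^{-1/2}|\mathbf a|^2.
\]
The same two bounds hold for $\tilde{\bm\gamma}$. For $\mathbf e_i$, the last integral is at most $3k(3k+1)|\mathbf a|^2\le12B^2|\mathbf a|^2$. We can therefore take $\Lambda=20B^2h^{-1/2}$ in both stages.

Let $\mathbf U^\dagger$ be the position after the first stage, and consider the five sums
\[
\sum_i\mathbf a_i^\top\bm\phi_i(U_i),\quad\sum_i\mathbf a_i^\top\tilde{\bm\phi}_i(U_i),\quad\sum_i\mathbf a_i^\top\mathbf e_i(U_i^\dagger),\quad\sum_i\mathbf a_i^\top\tilde{\bm\gamma}(R_i),\quad\sum_i\mathbf a_i^\top\bm\gamma(R_i).
\]
The first equals $\sum\mathbf a_i^\top\bm\chi_i(Y_i)$. By \eqref{eq:trunc} and the uniformity of $\mathbf U$ and $\mathbf R$, the first and last consecutive differences have $L^2$ norm at most $\sqrt2Bh^{1/4}$.

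For the two middle differences, the condition on the $\mathbf a_i$ gives a unit vector $v$ with $\mathbf a_i^\top\mathbf z=v^\top(\mathbf b_i\otimes\mathbf z)$ for all $i$ and $\mathbf z$. Also $e^{\pi J/2}=J$ carries the first block of $M$ to the second. By Lemma \ref{lem:rot}, each middle difference has norm at most $(3\pi/2)\sqrt{20}\,Bh^{1/4}$. The triangle inequality proves (d). \qed

\subsection{Proof of Theorem \ref{thm:lev}}

Sufficiency is Theorem \ref{thm:finite} with $k=1$ and the Hermite target. For necessity, suppose $h\to h_0>0$ along a subsequence. Choose $i$ with $H_{ii}=h$, and let $a$ be the $i$th column of $H$ divided by $\sqrt h$. Then $a\in\mathcal V$, $|a|=1$ and $a_i=\sqrt h$. The hypothesis implies that $\sum_ja_j\chi_{j1}(Y_j)$ converges in law to $N(0,1)$.

This sum consists of $\sqrt h\,\chi_{i1}(Y_i)$ and an independent remainder with variance at most one. Along a further subsequence both parts converge in law. By Assumption \ref{as:tail}, the first limit is a nondegenerate lattice distribution. This contradicts the theorem of Cram\'er (1936) that independent summands of a normal variable are normal or constant. \qed

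\subsection{Proof of Theorem \ref{thm:large}}

After a linear reparametrization, $I$ is the identity. For $t\in\mathbb R^d$, let $P_{n,t}$ be the law of the sample at $\bm\beta_t=\bm\beta_0+t/\sqrt n$. By Assumption \ref{as:smooth}, it is a local alternative with score $t^\top\dot\ell$, so $P_{n,t}$ and $P_n$ are mutually contiguous.

\emph{Step 1: a deterministic parameter.} Fix $t$ and compute the residuals at $\bm\beta_t$. We claim that, under $P_{n,t}$,
\begin{equation}\label{eq:transfer}
S_n(\mathcal Ts)=W_n(s)-t^\top\langle\dot\ell,s\rangle+o_P(1)\qquad\text{for every }s\in\mathcal H.
\end{equation}
First let $s=\psi_r\chi_j(\cdot|\cdot,\bm\beta_0)$. Theorem \ref{thm:finite}(d) and Assumption \ref{as:tune} give
\[
S_n(\mathcal Ts)=n^{-1/2}\sum_i\psi_r(\mathbf X_i)\chi_j(Y_i|\mathbf X_i,\bm\beta_t)+o_P(1).
\]
By Lemma \ref{lem:poly}, a Taylor expansion and the law of large numbers, this equals $W_n(s)+t^\top\E(\psi_r\,\partial_{\bm\beta}\chi_j)+o_P(1)$ under $P_n$, and hence under $P_{n,t}$. Differentiating $\sum_y\chi_jp=0$ shows that $\E(\psi_r\,\partial_{\bm\beta}\chi_j)=-\langle\dot\ell,s\rangle$.

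For general $s$, take finite linear combinations $s_n$ of such functions that converge to $s$ slowly enough for \eqref{eq:transfer} to hold along $s_n$. The second moments of $S_n\{\mathcal T(s-s_n)\}$ under $P_{n,t}$ and of $W_n(s-s_n)$ under $P_n$ both equal $\|s-s_n\|^2$. Contiguity now gives \eqref{eq:transfer}.

\emph{Step 2: total variation.} Let $\tau=1$ and $T=\sqrt n(\tilde{\bm\beta}-\bm\beta_0)$. Let $\kappa_n(t)$ be the density of $T$ given the data. Under $P_{n,t}$, the covariates and the residuals computed at $\bm\beta_t$ have law $\nu_n$ and determine the outcomes. Therefore, under $Q_n$ and on $\{\bm\beta_t\in\mathcal B\}$, the joint density of $T$, the covariates and the residuals with respect to $dt\otimes\nu_n$ is
\[
\rho_n(t)=\kappa_n(t)\,\frac{dQ_n}{dP_{n,t}},
\]
evaluated at the outcomes recovered using $\bm\beta_t$. Set $\rho_n(t)=0$ elsewhere.

Put $\Delta=S_n(\mathcal T\dot\ell)$, a function of the covariates and residuals. For fixed $t$, \eqref{eq:transfer} gives $\sqrt n(\hat{\bm\beta}-\bm\beta_0)=\Delta+t+o_P(1)$ under $\nu_n$. Thus $\kappa_n(t)=\varphi_d(\Delta)\{1+o_P(1)\}$, where $\varphi_d$ is the standard normal density on $\mathbb R^d$. Again by \eqref{eq:transfer},
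\begin{align*}
\log\frac{dQ_n}{dP_{n,t}}&=W_n(s_0-t^\top\dot\ell)-\tfrac12\|s_0\|^2+\tfrac12|t|^2+o_P(1)\\
&=S_n\{\mathcal T(s_0-t^\top\dot\ell)\}-\tfrac12\|s_0-t^\top\dot\ell\|^2+o_P(1).
\end{align*}
Write $s_0=s_0^\perp+t_0^\top\dot\ell$, and let $\nu_n^\circ$ be the law of a continuous sample with score $\mathcal Ts_0^\perp$. Completing the square shows that, for each $t$, $\rho_n(t)/\rho_n^\circ(t)\to1$ in $\nu_n$-probability, where
\[
\rho_n^\circ(t)=\varphi_d(t-t_0+\Delta)\,\frac{d\nu_n^\circ}{d\nu_n}.
\]
This is a probability density whose marginal for the covariates and residuals is $\nu_n^\circ$.

Suppose that $0\le f_n(t,\cdot)\le1$ and $f_n(t,\cdot)\to0$ in $\nu_n$-probability for each $t$. Then
\begin{equation}\label{eq:dom}
\iint f_n\,\rho_n^\circ\,d\nu_n\,dt\to0.
\end{equation}
Indeed, on a bounded set of $t$ this follows from the contiguity of $\nu_n^\circ$ to $\nu_n$ and bounded convergence. The remaining mass is uniformly small because $\Delta$ is tight under $\nu_n^\circ$. Taking $f_n=(1-\rho_n/\rho_n^\circ)_+$ shows that the two joint laws are close in total variation. Integrating out $t$ proves (a).

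\emph{Step 3: the seed.} Let $f_n$ be the indicator that the error in \eqref{eq:transfer} exceeds $\epsilon$ in absolute value. By \eqref{eq:dom} and Step 2,
\[
S_n(\mathcal Ts)=W_n(s)-T^\top\langle\dot\ell,s\rangle+o_P(1)
\]
when $\tau=1$. For $\tau<1$, the conditional density of $T$ is at most $\tau^{-d}$ times that for $\tau=1$, so the same expansion holds. Substituting $T=W_n(\dot\ell)+\tau\bm\xi+o_P(1)$ proves (b).

Under $\nu_n$, the process $S_n$ is asymptotically equicontinuous on the totally bounded class $\mathcal C$. By (a), contiguity and the density bound just used, this remains true for the fitted residuals. When $m=\infty$, the map $\mathcal T$ is onto, so (b) applies to every element of a finite net of $\mathcal C$. Subtracting the two expansions and refining the net proves (c).

If $\bm\beta_0$ is given, the same argument applies with $t=0$ and without the variable $T$. \qed

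\subsection{Proof of Theorem \ref{thm:noise}}

Fix a subsequential limit. By calibration, $\mathbb S$ extends from the span of the $g_{A,v}$ to a centered Gaussian process on $\mathcal G$ whose covariance is the inner product. The process $\mathbb W$ has the same property on $\mathcal H$. We do not assume that they are jointly Gaussian. Define a linear contraction $\mathcal K:\mathcal G\to\mathcal H$ by $\langle\mathcal Kg,s\rangle=\E\{\mathbb S(g)\mathbb W(s)\}$, and put $\mathcal E(s)=\exp\{\mathbb W(s)-\|s\|^2/2\}$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $S_n(g_{A,v})$ under the alternative $s$ is the law of $\mathbb S(g_{A,v})$ weighted by $\mathcal E(s)$. Locality therefore gives
\begin{equation}\label{eq:local}
\E\{\mathbb S(g_{A,v})\mathcal E(s)\}=\E\{\mathbb S(g_{A,v})\mathcal E(1_As)\}.
\end{equation}
Replacing $s$ by $\epsilon s$ and differentiating at zero shows that $\mathcal Kg_{A,v}$ vanishes outside $A$. By linearity and density, $\mathcal K(1_Ag)=1_A\mathcal Kg$ for all $A$ and $g\in\mathcal G$.

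We next show that $\E\{\mathbb S(g)|\mathbb W\}$ is linear in $\mathbb W$, by an argument familiar from the theory of continuous products (Tsirelson, 2004). Partition $A$ into sets $A_r$, and put $\delta_r=\|1_{A_r}s\|^2$. We have
\[
\E\{\mathcal E(1_{A_r}s)-1-\mathbb W(1_{A_r}s)\}^2=e^{\delta_r}-1-\delta_r.
\]
Applying \eqref{eq:local} to each piece, and then the Cauchy--Schwarz inequality, gives
\[
\big|\E\{\mathbb S(g_{A,v})\mathcal E(s)\}-\langle\mathcal Kg_{A,v},s\rangle\big|\le\|g_{A,v}\|\Big\{\sum_r(e^{\delta_r}-1-\delta_r)\Big\}^{1/2}.
\]
Since $P_X$ has no atoms, we can let $\max_r\delta_r\to0$, and the right side tends to zero. Moreover, $\langle\mathcal Kg,s\rangle=\E\{\mathbb W(\mathcal Kg)\mathcal E(s)\}$, and the variables $\mathcal E(s)$ span a dense subspace of the square integrable functions of $\mathbb W$. Hence $\E\{\mathbb S(g_{A,v})|\mathbb W\}=\mathbb W(\mathcal Kg_{A,v})$.

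Expand $g_{A,v}=\sum_{j\ge1}\bar L_j(v)1_AL_j$, as in Durbin and Knott (1972). By \eqref{eq:leg},
\begin{equation}\label{eq:signal}
P_X(A)-\mathrm{noise}(A)=\int_0^1\frac{\|\mathcal Kg_{A,v}\|^2}{v(1-v)}\,dv=\int_A\sum_{j\ge1}\frac{d_j(\mathbf x)}{j(j+1)}\,dP_X(\mathbf x),
\end{equation}
where $d_j(\mathbf x)=\E\{(\mathcal KL_j)^2|\mathbf X=\mathbf x\}$.

Let $\Gamma(\mathbf x)$ be the conditional Gram matrix of $\mathcal KL_1,\ldots,\mathcal KL_r$. For every $c\in\mathbb R^r$ and every region $A'$,
\[
\int_{A'}c^\top\Gamma c\,dP_X=\Big\|\mathcal K\Big(1_{A'}\sum_jc_jL_j\Big)\Big\|^2\le|c|^2P_X(A').
\]
Thus $\Gamma(\mathbf x)\preceq I_r$ almost everywhere. Its rank is at most $m-1$, the dimension of the centered functions on $m$ points. It follows that $0\le d_j\le1$ and $\sum_jd_j\le m-1$. Since the weights decrease in $j$, the integrand in \eqref{eq:signal} is at most
\[
\sum_{j=1}^{m-1}\frac1{j(j+1)}=1-\frac1m.
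\]
This proves the lower bound.

The proposed residuals are calibrated by Theorem \ref{thm:finite}(a). By Theorem \ref{thm:large}(b), $\mathbb W=\mathbb S\circ\mathcal T$. Under the alternative $s$, $S_n(g)$ therefore converges to $N(\langle g,\mathcal Ts\rangle,\|g\|^2)$. Since $\mathcal T(1_As)=1_A\mathcal Ts$, the residuals are local. With Legendre targets, $\mathcal KL_j=\chi_j$ for $j<m$ and $\mathcal KL_j=0$ otherwise, so equality holds. \qed

\subsection{Proof of Theorem \ref{thm:any}}

Let $s_1,s_2,\ldots$ be an orthonormal basis of $\mathcal H$. The functions $s_j^\circ(\mathbf x,u)=s_j\{\mathbf x,F^{-1}(u|\mathbf x)\}$ are orthonormal in $\mathcal G$, and $s_j^\circ(\mathbf X_i,U_i)=s_j(\mathbf X_i,Y_i)$. Fix an integer $l$ and $\epsilon>0$.

Let $\theta(\mathbf x,u)=\bm\psi(\mathbf x)\otimes(L_1(u),\ldots,L_N(u))^\top\in\mathbb R^D$, where $\bm\psi$ contains the first $q$ elements of an orthonormal basis of $L^2(P_X)$ consisting of bounded functions. For large $q$ and $N$, we have $D>l$, and there are orthonormal systems $(v_j)_{j\le l}$ and $(\tilde v_j)_{j\le l}$ in $\mathbb R^D$ with
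\[
\|v_j^\top\theta-s_j^\circ\|\le\epsilon,\qquad\|\tilde v_j^\top\theta-\mathcal Us_j\|\le\epsilon.
\]
Since $D>l$, some orthogonal matrix with determinant one maps each $v_j$ to $\tilde v_j$. It can be written as $e^{\pi J}$ with $J$ skew-symmetric and $\|J\|\le1$.

The bounded matrix $\hat\Sigma=n^{-1}\sum_i\int_0^1\theta(\mathbf X_i,u)\theta(\mathbf X_i,u)^\top du$ converges in probability to $I_D$. When $\hat\Sigma\succeq I_D/2$, run \eqref{eq:general} from $\mathbf U$ for time $\pi$ with $w_i=(n\hat\Sigma)^{-1/2}\theta(\mathbf X_i,\cdot)$. Otherwise put $\mathbf R=\mathbf U$. Properties (a) and (b) of Theorem \ref{thm:finite} hold as before. Lemma \ref{lem:rot} applies with $h=O(1/n)$ and $\Lambda=N(N+1)$, and it gives
\[
\limsup_{n\to\infty}\|S_n(\mathcal Us_j)-W_n(s_j)\|_{L^2}\le2\epsilon,\qquad j\le l.
\]
Letting $l\to\infty$ and $\epsilon\to0$ slowly with $n$ proves the claim for every $s_j$. It extends to all of $\mathcal H$, because $S_n\circ\mathcal U$ and $W_n$ are both isometries into $L^2$. \qed

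\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.} 23, 193--212.
\item Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. R. Stat. Soc. B} 30, 248--275.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.
\item Czado, C., Gneiting, T. and Held, L. (2009). Predictive model assessment for count data. \emph{Biometrics} 65, 1254--1261.
\item Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. \emph{J. Comput. Graph. Statist.} 5, 236--244.
\item Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.
\item Durbin, J. and Knott, M. (1972). Components of Cram\'er--von Mises statistics. I. \emph{J. R. Stat. Soc. B} 34, 290--307.
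\item Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.
\item Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (1993). Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.} 3, 897--913.
\item Kakutani, S. (1943). Induced measure preserving transformations. \emph{Proc. Imp. Acad. Tokyo} 19, 635--641.
\item Kheifets, I. and Velasco, C. (2017). New goodness-of-fit diagnostics for conditional discrete response models. \emph{J. Econometrics} 200, 135--149.
\item Khmaladze, E. (2013). Note on distribution free testing for discrete distributions. \emph{Ann. Statist.} 41, 2979--2993.
\item Khmaladze, E. (2016). Unitary transformations, empirical processes and distribution free testing. \emph{Bernoulli} 22, 563--588.
\item Li, C. and Shepherd, B. E. (2012). A new residual for ordinal outcomes. \emph{Biometrika} 99, 473--480.
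\item Liu, D., Lin, Z. and Zhang, H. (2025). A unified framework for residual diagnostics in generalized linear models and beyond. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2504037.
\item Liu, D. and Zhang, H. (2018). Residuals and diagnostics for ordinal regression models: A surrogate approach. \emph{J. Amer. Statist. Assoc.} 113, 845--854.
\item Neyman, J. (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20, 149--199.
\item Rayner, J. C. W. and Best, D. J. (1989). \emph{Smooth Tests of Goodness of Fit}. Oxford University Press.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tsirelson, B. (2004). Nonclassical stochastic flows and continuous products. \emph{Probab. Surv.} 1, 173--298.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yang, L. (2021). Assessment of regression models with discrete outcomes using quasi-empirical residual distribution functions. \emph{J. Comput. Graph. Statist.}, doi:10.1080/10618600.2021.1910042.
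\item Yang, L. (2024). Double probability integral transform residuals for regression models with discrete outcomes. \emph{J. Comput. Graph. Statist.}, doi:10.1080/10618600.2024.2303336; arXiv:2308.15596.
\item Yang, L., Genest, C. and Ne\v{s}lehov\'a, J. G. (2026). A goodness-of-fit test for regression models with discrete outcomes. \emph{Canad. J. Statist.}, e70046.
\end{list}

\end{document}
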